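# The Oracle Complexity of Approximate D-Stationarity in Nonsmooth DC Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study difference-of-convex (DC) minimization in $\mathbb R^n$ when the subtracted function is the supremum of an arbitrary compact family of smooth convex functions. Lu, Zhou and Sun introduced $\epsilon$-approximate $(\alpha,\eta)$-D-stationary points for this problem, computed them through nonconvex subproblems, and asked for efficient algorithms. We determine the randomized oracle complexity of finding such a point. Up to polynomial factors it is
$$\exp\Big(\Theta\Big(n\min\Big\{\frac\eta\epsilon\log\Big(2+\frac\eta\epsilon\Big),\ \log\kappa\Big\}\Big)\Big),$$
where $\kappa$ is an explicit condition number. In particular, polynomially many proximal steps suffice for every index set when $\eta=O(\epsilon\log n/n)$, and this range cannot be enlarged for polynomially conditioned problems. The algorithm never forms an active set. It simulates a Gibbs measure at a fixed temperature, and its analysis rests on a Hardy-type inequality for DC functions that requires neither smoothness nor mixing. The lower bounds hold even if convex subproblems are solved at no cost.

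**Keywords:** nonsmooth DC program, approximate D-stationary point, infinite supremum, proximal sampler, Hardy inequality, oracle complexity

**AMS subject classifications:** 90C26, 90C60, 65K05

## 1 Introduction

Algorithms for nonsmooth difference-of-convex (DC) programs differ in the kind of stationarity they guarantee. This paper determines the cost of one of the strongest such guarantees. We consider
$$\min_{x\in\mathbb R^n}F(x):=f(x)-g(x),\qquad f:=f_s+f_n,\qquad g(x):=\max_{y\in\mathcal Y}\psi(x,y),\tag{1.1}$$
under the following conditions.

**Assumption 1.**

(a) *$f_n$ is proper, closed and convex, and its domain has diameter at most $D$.*

(b) *$f_s$ is convex, continuously differentiable and $G$-Lipschitz on $\mathbb R^n$.*

(c) *$\mathcal Y$ is compact, $\psi$ is continuous, each $\psi(\cdot,y)$ is convex and continuously differentiable, and $g$ is $G$-Lipschitz on $\mathbb R^n$.*

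The classical DC algorithm (DCA) replaces $g$ by a tangent affine function and minimizes the resulting convex model. Its limit points are in general only critical. For finite $\mathcal Y$, Pang, Razaviyayn and Alvarado [19] obtained *D-stationary* limit points, that is, points with $\partial g(x)\subseteq\partial f(x)$. Their method solves one subproblem for each index in the $\eta$-active set
$$\mathcal A(x,\eta):=\{y\in\mathcal Y:\psi(x,y)\ge g(x)-\eta\}.$$
They left the case of infinite $\mathcal Y$ open.

Lu, Zhou and Sun [16] made this guarantee quantitative. They call a point *$\epsilon$-approximate $(\alpha,\eta)$-D-stationary* if no $\eta$-active index gives a proximal model, with step size $\alpha$, that predicts a decrease larger than $\epsilon$. Their algorithm EPDCA$_2$ finds such a point in $O(\epsilon^{-2})$ iterations for any compact $\mathcal Y$. Each iteration, however, solves a nonconvex problem jointly in $x$ and $y$. For infinite $\mathcal Y$ they solve it when $f_n=0$, $\psi$ is linear in $y$, and $\mathcal Y$ is an ellipsoid or a polytope with few edges. They close by asking for efficient algorithms in general.

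Later work has reduced the number of subproblems for finite $\mathcal Y$ by randomization [5, 18]. For general $g$, the methods of Le Thi, Huynh and Pham Dinh [12] and of Greenstein and Hallak [6] have D-stationary accumulation points, which is an asymptotic guarantee. Feasible direction methods [2, 7] rely on sets of directions that positively span the feasible cone. On the negative side, first-order minimality is co-NP-hard to test for piecewise affine functions [21]. Getting near an approximately stationary point of a Lipschitz function also takes exponentially many queries [11]. To our knowledge, the cost of the guarantee in [16] was not known for general $f_n$ and $\mathcal Y$.

We determine this cost. A *query* at $(x,\lambda)$ returns $f_s(x)$, $g(x)$, $p=\operatorname{prox}_{\lambda f_n}(x)$ and $f_n(p)$. Let $\mathcal N$ be the least number of queries with which a randomized algorithm finds an $\epsilon$-approximate $(\alpha,\eta)$-D-stationary point with probability at least $1/2$, on every instance satisfying Assumption 1. Put
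$$\kappa:=\frac G\epsilon\min\{D,\sqrt{\alpha\epsilon}\},\qquad \omega(t):=t\log(2+t),\qquad \Xi:=\min\{\omega(\eta/\epsilon),\ \log\kappa\}.\tag{1.2}$$
Our main result, Theorem 3, is that for $n\ge2$ and $\kappa\ge64$,
$$c\,e^{cn\Xi}-1\ \le\ \mathcal N\ \le\ (nGD/\epsilon)^C\,e^{Cn\Xi},\tag{1.3}$$
with absolute constants $c,C>0$. This has three consequences.

- If $\eta=O(\epsilon\log n/n)$, every instance can be solved with polynomially many proximal steps and function values. The admissible ratio $\eta/\epsilon$ depends only on the dimension.
- If $GD/\epsilon$ is polynomial in $n$, no larger order of $\eta$ admits a polynomial bound.
- For fixed $\alpha,\eta,G,D>0$ and $\epsilon\to0$, the cost is $\epsilon^{-\Theta(n)}$. Hence no implementation of EPDCA$_2$ from such queries is efficient on the whole class.

The algorithm replaces the enumeration of $\mathcal A(x,\eta)$ by noise at a temperature $T$ of order $\epsilon/(n\log(2+\eta/\epsilon))$. In simulated annealing, a barrier of height $\eta$ is crossed in time about $e^{\eta/T}$ as $T\to0$ [8]. That asymptotic law gives no control over narrow passages in high dimension. We obtain such control from one fact: the DCA step, viewed as a vector field, has divergence at least $-n$.

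Several ingredients come from earlier work. Our Markov chain is the proximal sampler [3, 13], implemented by rejection as in [14]. Fisher information was proposed as a stationarity measure for sampling in [1], and it is bounded for the proximal sampler in [4]. Optimization guarantees for chains that have not mixed appear in [15, 22], and [22] also argues through vector fields. The works [10, 22] escape shallow local minima of functions that are uniformly close to a smooth function. No such smooth function is assumed here. The new parts are the inequality of Section 3, its application to D-stationarity, and the matching lower bounds.

Section 2 introduces the stationarity concepts, and Section 3 proves the Hardy-type inequality. Section 4 presents the algorithm and the upper bounds. Section 5 gives the lower bounds and proves (1.3). Section 6 contains concluding remarks.

### 1.1 Notation

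We use the Euclidean norm and natural logarithms, and we set $m:=n+1$. For a convex function $h$, the symbols $h^*$, $\partial h$ and $\partial_\eta h$ denote its conjugate, subdifferential and $\eta$-subdifferential. Also, $\operatorname{prox}_h(z):=\operatorname{argmin}_x\{h(x)+\frac12\|x-z\|^2\}$. The minimum value of $F$ is $F^*$. Integrals with no measure displayed are Lebesgue integrals. We allow $\alpha=\infty$, with $1/\infty=0$.

## 2 Preliminaries

We first recall the concept from [16], and then introduce a stronger one that does not depend on the representation of $g$.

**Definition 1** ([16, Definition 2]). *A point $\bar x$ is an $\epsilon$-approximate $(\alpha,\eta)$-D-stationary point of (1.1) if, for all $x\in\mathbb R^n$ and $y\in\mathcal A(\bar x,\eta)$,*
$$F(\bar x)\le f(x)-\psi(\bar x,y)-\langle\nabla_x\psi(\bar x,y),x-\bar x\rangle+\frac1{2\alpha}\|x-\bar x\|^2+\epsilon.\tag{2.1}$$

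**Definition 2.** *A point $\bar x$ is $(\epsilon,\eta)$-stable for the pair $(f,g)$ if*
$$\inf(f-\ell)\ge f(\bar x)-g(\bar x)-\epsilon$$
*for every affine function $\ell\le g$ with $\ell(\bar x)\ge g(\bar x)-\eta$.*

**Proposition 1.** *Let $\bar x$ be $(\epsilon,\eta)$-stable for $(f,g)$.*

(i) *The point $\bar x$ is $\epsilon$-approximate $(\alpha,\eta)$-D-stationary for every $\alpha\in(0,\infty]$ and every representation of $g$ in the form (1.1).*

(ii) *$\partial_\eta g(\bar x)\subseteq\partial_{\epsilon+\eta}f(\bar x)$.*

(iii) *There is a closed convex function $\hat f$ with $f-\epsilon\le\hat f\le f$ such that $\bar x$ minimizes $\hat f-g$ on the ball of radius $\eta/(2G)$ about $\bar x$.*

*Proof.* The linearizations in (2.1) are admissible in Definition 2, which gives (i). For (ii), take $\ell=g(\bar x)-\eta+\langle v,\cdot-\bar x\rangle$ with $v\in\partial_\eta g(\bar x)$.

For (iii), let $g_\eta$ be the supremum of all admissible $\ell$, and set $\hat f:=\max\{f,\ g_\eta+F(\bar x)\}-\epsilon$. Stability gives $\hat f\le f$. Every tangent of $g$ at a point of the ball is admissible, so $g_\eta=g$ on the ball. Hence $\hat f-g\ge F(\bar x)-\epsilon$ there, with equality at $\bar x$. □

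Statement (ii) is an approximate form, at the single level $\eta$, of Hiriart-Urruty's global optimality condition [9].

## 3 A Hardy-type inequality for DC functions

In this section we show that a probability measure with small Fisher information relative to a Gibbs measure gives little mass to unstable points.

Throughout the section, $\phi:\mathbb R^n\to\mathbb R$ is convex and $\phi(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Then $\phi^*$ is finite and continuous. We write
$$E(x,v):=\phi(x)+\phi^*(v)-\langle v,x\rangle\ge0.$$

**Lemma 1.** *Let $V\subset\mathbb R^n$ be nonempty and compact, and let $s(x):=\min_{v\in V}E(x,v)$. There is a bounded measurable map $Q:\mathbb R^n\to\mathbb R^n$ with the following properties.*

(i) *For almost every $x$, some $v\in\partial\phi(Q(x))$ satisfies $s(x)=E(x,v)$, and*
$$\langle\nabla s(x),x-Q(x)\rangle\ge s(x).\tag{3.1}$$

(ii) *Every nonnegative Lipschitz function $\zeta$ with compact support satisfies*
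$$\int\langle\nabla\zeta(x),Q(x)-x\rangle\,dx\le n\int\zeta.\tag{3.2}$$

*Proof.* The function $p(x):=\max_{v\in V}\{\langle v,x\rangle-\phi^*(v)\}$ is convex and Lipschitz, and $s=\phi-p$. Let $p_j$ and $\phi_j^*$ be mollifications of $p$ and $\phi^*$ at scale $1/j$, and set $Q_j:=\nabla\phi_j^*\circ\nabla p_j$. These maps are smooth and uniformly bounded. A product of two positive semidefinite matrices has nonnegative trace, so
$$\operatorname{div}Q_j=\operatorname{tr}\big(\nabla^2\phi_j^*(\nabla p_j)\,\nabla^2p_j\big)\ge0.$$
Hence $\int\langle\nabla\zeta,Q_j\rangle\le0$ for every $\zeta$ as in (ii).

If finite convex functions $h_j$ converge pointwise to a finite function $h$ and $x_j\to x$, then $\partial h_j(x_j)$ eventually lies in any neighborhood of $\partial h(x)$ [20, Theorem 24.5]. Applying this twice gives
$$\operatorname{dist}\big(Q_j(x),\partial\phi^*(\nabla p(x))\big)\to0$$
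wherever $p$ is differentiable.

By weak compactness in $L^2$ of a Gaussian measure and Mazur's lemma, suitable convex combinations of the tails of $\{Q_j\}$ converge almost everywhere to a bounded map $Q$. Subdifferentials are closed and convex, so $Q(x)\in\partial\phi^*(\nabla p(x))$ almost everywhere. Dominated convergence gives $\int\langle\nabla\zeta,Q\rangle\le0$. Since $-\int\langle\nabla\zeta,x\rangle=n\int\zeta$, statement (ii) follows.

For (i), take $x$ at which $\phi$ and $p$ are differentiable and $Q(x)\in\partial\phi^*(\nabla p(x))$. Any maximizer $v$ in the definition of $p(x)$ equals $\nabla p(x)$. Thus $s(x)=E(x,v)$ and $v\in\partial\phi(Q(x))$. By convexity,
$$\langle\nabla\phi(x)-v,x-Q(x)\rangle\ge\phi(x)-\phi(Q(x))-\langle v,x-Q(x)\rangle=E(x,v),$$
which is (3.1). □

The map $Q$ is a DCA step for $\phi-p$. To control the length of this step, we use the following condition with parameters $R,a>0$:
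$$\|x-x'\|^2\le R^2\max\{1,E(x,v)/a\}\qquad\text{for all }x,x'\in\mathbb R^n,\ v\in\partial\phi(x').\tag{3.3}$$

**Lemma 2.** *Let $s$ be as in Lemma 1, and suppose that (3.3) holds with $a\ge m$. Define*
$$\theta(t):=\begin{cases}e^{-a}(a/m)^m,&0\le t\le m,\\ e^{-a}(a/t)^m,&m\le t\le a,\\ e^{-t},&t\ge a.\end{cases}$$
*Then every $C^1$ function $u$ with compact support satisfies*
$$\int u^2\theta(s)\le2m\,\theta(0)\int_{\{s\le m\}}u^2+4R^2\int\|\nabla u\|^2\theta(s).\tag{3.4}$$

*Proof.* The function $\theta$ is Lipschitz and nonincreasing. The gradient of $s$ vanishes almost everywhere on each level set, so (3.1) shows that $\{s=m\}$ and $\{s=a\}$ are null sets.

Put $\rho:=\max\{1,s/a\}$. By Lemma 1(i) and (3.3), $\|x-Q(x)\|\le R\sqrt{\rho(x)}$ almost everywhere. Taking $\zeta=u^2\theta(s)$ in (3.2) and using (3.1), we obtain
$$\int u^2\big(-s\theta'(s)-n\theta(s)\big)\le2R\int|u|\,\|\nabla u\|\sqrt\rho\;\theta(s)\le\frac12\int u^2\rho\,\theta(s)+2R^2\int\|\nabla u\|^2\theta(s).$$
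The quantity $-t\theta'(t)-n\theta(t)$ equals $\theta(0)-m\theta(0)$ for $t<m$, and $\theta(t)$ for $m<t<a$. For $t>a$ it equals $(t-n)\theta(t)$, and there $t-n\ge t/m\ge t/a$. The left-hand side is therefore at least
$$\int u^2\rho\,\theta(s)-m\theta(0)\int_{\{s\le m\}}u^2.$$
Rearranging and using $\rho\ge1$ gives (3.4). □

We now sum this inequality over the sublevel sets of the dual objective $g^*-\phi^*$.

**Theorem 1.** *Let $g$ be convex and Lipschitz, let $\Psi:=\phi-g$ and $T>0$, and let $\mu$ be the probability measure with density proportional to $e^{-\Psi/T}$. Let $\epsilon,\eta\ge0$ satisfy $\epsilon+\eta\ge mT$, and suppose that (3.3) holds with $a=\epsilon+\eta$. For an integer $J\ge1$, let $\mathcal B_J$ be the set of points $x$ with $\Psi(x)\le\min\Psi+JT$ that are not $(\epsilon,\eta)$-stable for $(\phi,g)$. Then every $C^1$ function $u$ with $\int u^2d\mu=1$ satisfies*
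$$\int_{\mathcal B_J}u^2\,d\mu\le9m\,e^{-\epsilon/T}\Big(\frac{e(\epsilon+\eta)}{mT}\Big)^m+11JR^2e^{\eta/T}\int\|\nabla u\|^2d\mu.\tag{3.5}$$

*Proof.* Dividing $\phi,g,\epsilon,\eta$ by $T$ and adding a constant to $\phi$, we may assume that $T=1$ and $\min\Psi=0$. By multiplying $u$ by cutoff functions and passing to the limit, we may also assume that $u$ has compact support.

For $j=1,\dots,J$, define
$$V_j:=\{v:g^*(v)-\phi^*(v)\le j\},\qquad s_j(x):=\min_{v\in V_j}E(x,v).$$
Each $V_j$ is compact, and it contains the subgradients of $g$ at a minimizer of $\Psi$. For $v\in V_j$ we have $\langle v,\cdot\rangle-\phi^*(v)\le g+j$. Hence $s_j\ge\Psi-j$.

The function $t^me^{-t}$ decreases on $[m,\infty)$, so $\theta(t)\le e^{-t}$ for all $t\ge0$. Also, $s_j(x)\le m$ forces $j\ge\Psi(x)-m$. These facts give
$$\sum_{j=1}^Je^{-j}\theta(s_j)\le Je^{-\Psi},\qquad\sum_{j=1}^Je^{-j}\mathbf 1_{\{s_j\le m\}}\le\frac{e^{m}}{1-e^{-1}}\,e^{-\Psi}.\tag{3.6}$$

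Now let $x\in\mathcal B_J$. There is an affine $\ell\le g$ with $\ell(x)\ge g(x)-\eta$ and
$$0\le b:=\inf(\phi-\ell)<\Psi(x)-\epsilon\le J.$$
If $v$ is the slope of $\ell$, then $\ell=\langle v,\cdot\rangle-\phi^*(v)-b$. So $v\in V_j$ for $j:=\lfloor b\rfloor+1\le J$, and
$$s_j(x)\le E(x,v)=\phi(x)-\ell(x)-b\le\Psi(x)+\eta-b=:t.$$
Since $t>\epsilon+\eta=a$, we have $\theta(t)=e^{-t}$. As $\theta$ is nonincreasing,
$$e^{-j}\theta(s_j(x))\ge e^{-j-t}\ge e^{-\eta-1}e^{-\Psi(x)}.\tag{3.7}$$

Apply (3.4) to $s_j$, multiply by $e^{-j}$, and sum over $j$. By (3.6) and (3.7),
$$e^{-\eta-1}\int_{\mathcal B_J}u^2d\mu\le\frac{2m\,\theta(0)e^m}{1-e^{-1}}+4JR^2\int\|\nabla u\|^2d\mu.$$
Finally, $e^\eta\theta(0)e^m=e^{-\epsilon}(ea/m)^m$, $2e/(1-e^{-1})<9$ and $4e<11$. This proves (3.5). □

## 4 A randomized proximal algorithm for DC problems with arbitrary supremum

In this section we turn Theorem 1 into an algorithm. Until Subsection 4.3 we assume that $0<\epsilon\le GD$, $0\le\eta\le GD$ and $\delta\in(0,1)$. Set
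$$T:=\frac{\epsilon}{2m\log(4+4\eta/\epsilon)+2\log(40/\delta)},\qquad\lambda:=\frac{T^2}{16G^2\epsilon},\qquad\gamma:=\frac\lambda{2n},\qquad\sigma^2:=\gamma T.\tag{4.1}$$
These choices imply
$$mT\le\epsilon,\qquad4\lambda G^2\le T,\qquad8n\lambda T\le D^2,\qquad2\lambda(\epsilon+\eta)\le D^2.\tag{4.2}$$
Let $P:=\operatorname{prox}_{\lambda f_n}$ and $d(w):=\|w-P(w)\|$. The Moreau envelope
$$e_\lambda(w):=f_n(P(w))+\frac{d(w)^2}{2\lambda}$$
is convex, and its gradient $(w-P(w))/\lambda$ is $\lambda^{-1}$-Lipschitz. We work with
$$\phi:=f_s+e_\lambda\le f,\qquad\Psi:=\phi-g.$$
One query evaluates $\Psi$. Below, each occurrence of $\xi$ denotes a fresh standard Gaussian vector.

**Algorithm 1** (Fixed-temperature proximal algorithm).

0. Input $x^0\in\operatorname{dom}(F)$ and an integer $N\ge1$. Set $w^0=x^0+\sigma\xi$ and $k\leftarrow0$.

1. Set $z^k=w^k+\sigma\xi$.

2. Draw $w^{k+1}$ from the density proportional to $e^{-U_k}$, where
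$$U_k(w):=\frac1T\Big(\Psi(w)+\frac1{2\gamma}\|w-z^k\|^2\Big).\tag{4.3}$$

3. Set $k\leftarrow k+1$. If $k<N$, go to Step 1. Otherwise draw $K$ uniformly from $\{1,\dots,N\}$ and output $\hat x=P(w^K)$.

**End.**

**Remark 1.** (a) The algorithm uses neither $\alpha$ nor $\mathcal Y$, and it sees $f_s$ and $g$ only through their difference. Subsection 4.2 carries out Step 2 exactly, with a constant expected number of queries.

(b) The analysis uses only that $f_s$ and $g$ are convex and Lipschitz. Suppose that the gradients of $f_s$ and $\psi(\cdot,y)$ are bounded by $G$ only on $\operatorname{dom}(f_n)$. One may then replace $g$ by $\inf_{z\in\operatorname{dom}(f_n)}\{g(z)+G\|\cdot-z\|\}$, and likewise $f_s$. This leaves $F$ unchanged, and the linearizations in (2.1) remain minorants. An evaluation outside the domain then becomes a convex problem.

### 4.1 Iteration complexity

We first transfer stability from $(\phi,g)$ to $(f,g)$. Since $f_s-g$ is $2G$-Lipschitz,
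$$\Psi(w)\ge F(P(w))+\frac{d(w)^2}{2\lambda}-2Gd(w).\tag{4.4}$$

**Lemma 3.** *If $w$ is $(\epsilon-T,\eta+T)$-stable for $(\phi,g)$, then $P(w)$ is $(\epsilon,\eta)$-stable for $(f,g)$.*

*Proof.* Write $x=P(w)$ and $d=d(w)$. Every affine minorant of $g$ is $G$-Lipschitz. For a tangent $\ell_0$ of $g$ at $w$, stability and $\phi\le f$ give
$$\Psi(w)-\epsilon\le f(x)-\ell_0(x)\le\Psi(w)-\frac{d^2}{2\lambda}+2Gd.$$
With $t:=2Gd/T$, this reads $2\epsilon t^2\le\epsilon+Tt\le\epsilon(1+t)$. Hence $t\le1$, that is, $2Gd\le T$.

Let $\ell\le g$ be affine with $\ell(x)\ge g(x)-\eta$. Then $\ell(w)\ge g(w)-\eta-T$. By stability and (4.4),
$$\inf(f-\ell)\ge\inf(\phi-\ell)\ge\Psi(w)-\epsilon+T\ge F(x)-\epsilon.\qquad□$$

Let $\mu$ have density proportional to $e^{-\Psi/T}$, and let $h_k$ be the density of $w^k$ with respect to $\mu$. The next estimate is of a known type (see [4]). We include a short proof that needs no smoothness of $\Psi$.

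**Lemma 4.** *Suppose that $h_0\le e^H$. Then, for $k\ge1$, the function $h_k$ is smooth and positive, $h_k\le\sup h_0$, and*
$$\sum_{k=1}^N\int\big\|\nabla\sqrt{h_k}\big\|^2d\mu\le\frac H{2\sigma^2}.$$

*Proof.* Let $W\sim\mu$ and $Z=W+\sigma\xi$. Step 2 samples the conditional law of $W$ given $Z=z^k$. Therefore
$$h_{k+1}(w)=\mathbb E\,\tilde h_k(w+\sigma\xi),\qquad\text{where }\tilde h_k(z):=\mathbb E[h_k(W)\mid Z=z].$$
This proves the first three claims. It also gives $\sigma\nabla h_{k+1}(w)=\mathbb E[\xi'\,\tilde h_k(w+\sigma\xi')]$ for a standard Gaussian vector $\xi'$.

For a nonnegative function $q$ of $\xi'$ with mean one, the Gibbs variational inequality gives $\mathbb E[q\langle b,\xi'\rangle]\le\mathbb E[q\log q]+\frac12\|b\|^2$ for all $b$. Hence $\frac12\|\mathbb E[q\xi']\|^2\le\mathbb E[q\log q]$. Taking $q=\tilde h_k(w+\sigma\xi')/h_{k+1}(w)$ yields
$$2\sigma^2\big\|\nabla\sqrt{h_{k+1}}(w)\big\|^2\le\mathbb E\big[(\tilde h_k\log\tilde h_k)(w+\sigma\xi')\big]-(h_{k+1}\log h_{k+1})(w).$$
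Integrate with respect to $\mu$. By the conditional Jensen inequality, the first term on the right contributes at most $\int h_k\log h_k\,d\mu$. These entropies lie in $[0,H]$, so summing over $k$ completes the proof. □

**Theorem 2.** *Let $\Delta:=F(x^0)-F^*$ and*
$$H:=\frac\Delta T+n+2+n\log\frac D\sigma,\qquad J:=\Big\lceil2H+2\log\frac3\delta\Big\rceil.$$
*Suppose that*
$$N\ge\frac{180\,JHD^2}{\delta\sigma^2}\,e^{\eta/T}.\tag{4.5}$$
*Then, with probability at least $1-\delta$, the output of Algorithm 1 is $(\epsilon,\eta)$-stable for $(f,g)$. In that event it is an $\epsilon$-approximate $(\alpha,\eta)$-D-stationary point of (1.1) for every $\alpha\in(0,\infty]$.*

*Proof.* We first check the hypotheses of Theorem 1. The function $\phi$ grows quadratically because $\operatorname{dom}(f_n)$ is bounded. For $v\in\partial\phi(x')$, the convexity of $f_s$ and the smoothness of $e_\lambda$ give
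$$E(x,v)=\phi(x)-\phi(x')-\langle v,x-x'\rangle\ge\frac\lambda2\|\nabla e_\lambda(x)-\nabla e_\lambda(x')\|^2.$$
Since $x=P(x)+\lambda\nabla e_\lambda(x)$, it follows that $\|x-x'\|\le D+\sqrt{2\lambda E(x,v)}$. By (4.2), condition (3.3) holds with $R=2D$ and $a=\epsilon+\eta\ge mT$.

We next bound the initial density. Put $\bar\Psi:=(\Psi-F^*)/T+1$ and $r:=\|w-x^0\|$. From (4.4), (4.2) and $r\le D+d(w)$,
$$\bar\Psi(w)\ge\frac{d(w)^2}{4\lambda T}\ge\frac{2n\,d(w)^2}{D^2}\ge\frac{nr^2}{D^2}-2n.$$
In particular, $\bar\Psi\ge0$ and $\int e^{-\bar\Psi/2}\le e^n(2\pi D^2)^{n/2}$. In the other direction,
$$\Psi(w)\le F(x^0)+2Gr+\frac{r^2}{2\lambda}\le F(x^0)+T+\frac{r^2}\lambda,$$
so $\bar\Psi(w)\le\Delta/T+2+r^2/(2\sigma^2)$. The Lebesgue density of $w^0$ is thus at most $Ae^{-\bar\Psi}$, where
$$A:=(2\pi\sigma^2)^{-n/2}e^{\Delta/T+2}\qquad\text{satisfies}\qquad A\int e^{-\bar\Psi/2}\le e^H.$$
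Hence $h_0\le A\int e^{-\bar\Psi}\le e^H$. By Lemma 4, every $w^k$ has Lebesgue density at most $Ae^{-\bar\Psi}$. Consequently,
$$\mathbb P\big(\Psi(w^K)>\min\Psi+JT\big)\le A\int_{\{\bar\Psi>J\}}e^{-\bar\Psi}\le e^{H-J/2}\le\frac\delta3.\tag{4.6}$$

Now apply Theorem 1 with $(\epsilon-T,\eta+T)$ in place of $(\epsilon,\eta)$ and with $u=\sqrt{h_k}$. Averaging over $k$ and using Lemma 4, we obtain
$$\mathbb P(w^K\in\mathcal B_J)\le9em\,e^{-\epsilon/T}\Big(\frac{e(\epsilon+\eta)}{mT}\Big)^m+\frac{22e\,JHD^2}{\sigma^2N}\,e^{\eta/T}.$$
The second term is at most $\delta/3$ by (4.5). For the first, use $eb\le2e^{b/2}$ with $b=\epsilon/(mT)$. By (4.1), that term is at most
$$9em\,(2+2\eta/\epsilon)^me^{-\epsilon/(2T)}=\frac{9e}{40}\,m2^{-m}\delta\le\frac\delta3.$$
Together with (4.6), this shows that $w^K$ is $(\epsilon-T,\eta+T)$-stable for $(\phi,g)$ with probability at least $1-\delta$. Lemma 3 and Proposition 1 complete the proof. □

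**Remark 2.** For fixed $\delta$ we have $\eta/T=O(n\,\omega(\eta/\epsilon))$. Up to logarithmic factors, the right-hand side of (4.5) is at most of order
$$n^6\Big(\frac{GD}\epsilon\Big)^2\Big(1+\frac\Delta\epsilon\Big)^2e^{O(n\,\omega(\eta/\epsilon))}.$$
One can always arrange that $\Delta\le3GD$. Indeed, $x^0=\operatorname{prox}_{(D/G)f_n}(\operatorname{prox}_{f_n}(0))$ satisfies $f_n(x^0)\le\min f_n+GD/2$.

### 4.2 Sampling in Step 2

The minimizer of $e_\lambda+\frac1{2\gamma}\|\cdot-z^k\|^2$ is
$$\bar w=\frac{\lambda z^k+\gamma\operatorname{prox}_{(\lambda+\gamma)f_n}(z^k)}{\lambda+\gamma}.$$
Step 2 can be carried out by repeating the following trial until it succeeds.

2a. Draw a standard Gaussian vector $\zeta$, and set $w=\bar w+\sigma(1-\frac1{2n})^{-1/2}\zeta$.

2b. Accept $w^{k+1}=w$ with probability $\exp\big(U_k(\bar w)-U_k(w)+\frac12\|\zeta\|^2-1\big)$.

**Proposition 2.** *This procedure is well defined and has the law required in Step 2. Its expected number of queries is less than $36$.*

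*Proof.* Let $r=\|w-\bar w\|$. From $\bar w$ to $w$, the function $e_\lambda+\frac1{2\gamma}\|\cdot-z^k\|^2$ increases by an amount between $\frac{r^2}{2\gamma}$ and $\frac{r^2}{2\gamma}+\frac{r^2}{2\lambda}$. The function $f_s-g$ changes by at most $2Gr\le\frac{r^2}{2\lambda}+T$. Since $\lambda=2n\gamma$,
$$\Big(1-\frac1{2n}\Big)\frac{r^2}{2\sigma^2}-1\le U_k(w)-U_k(\bar w)\le\Big(1+\frac1n\Big)\frac{r^2}{2\sigma^2}+1.$$
The number in Step 2b therefore lies between $\exp\big(-2-\frac{3\|\zeta\|^2}{2(2n-1)}\big)$ and $1$. Its product with the proposal density is proportional to $e^{-U_k(w)}$, so the accepted point has the required law. By Jensen's inequality, a trial succeeds with probability at least $e^{-7/2}>1/34$. Two further queries give $\bar w$ and $U_k(\bar w)$. □

### 4.3 Large values of $\eta$

When $\omega(\eta/\epsilon)$ exceeds $\log\kappa$, a grid search attains the bound (1.3).

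**Proposition 3.** *Let $\kappa\ge1$. A point that is $\epsilon$-approximate $(\alpha,\eta)$-D-stationary for all $\eta\ge0$ can be found deterministically with $O\big((1+\Delta/\epsilon)(1+64\kappa^2)^n\big)$ queries.*

*Proof.* Given the current point $x$, put
$$f_x:=f_n+\tfrac1{2\alpha}\|\cdot-x\|^2,\qquad F_x:=f_x+f_s-g,$$
and let $x^*$ minimize $F_x$. Let $p=\operatorname{prox}_{\alpha f_n}(x)$, or $p=x$ if $\alpha=\infty$. For finite $\alpha$, strong convexity of $f_x$ gives $\frac1{2\alpha}\|x^*-p\|^2\le2G\|x^*-p\|$. In all cases,
$$\|x^*-p\|\le\min\{D,4\alpha G\}\le4\kappa^2\epsilon/G.$$
Let $r=\epsilon/(8G)$ and $t=r/(2G)$. The ball of radius $4\kappa^2\epsilon/G$ about $p$ has an $r$-net with at most $(1+64\kappa^2)^n$ points. For each net point $w$, compute $x_w=\operatorname{prox}_{tf_x}(w)$, which takes one proximal step of $f_n$. If $\|w-x^*\|\le r$ and $b=\|x_w-w\|$, then
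$$F_x(x_w)\le F_x(x^*)+\frac{r^2-b^2}{2t}+2G(b+r)\le F_x(x^*)+4Gr=F_x(x^*)+\frac\epsilon2.$$
If some $x_w$ has $F_x(x_w)<F(x)-\epsilon/2$, move to it and repeat. This happens at most $2\Delta/\epsilon$ times. Otherwise $F_x\ge F(x)-\epsilon$ everywhere. This implies (2.1), because the linearizations there are minorants of $g$. □

## 5 Lower complexity bounds

In this section we give the algorithm more information. It knows $f$ completely, and a query at $x$ returns all the functions $\psi(\cdot,y)$ with $y\in\mathcal A(x,0)$. In particular, it receives $\partial g(x)$ and can solve any convex subproblem built from $f$ and the returned pieces.

Our instances have $f_s=0$ and $g=\max\{g_0,\ell_1,\dots,\ell_I\}$. The function $g_0$ and its representation are fixed, and the $\ell_i$ are random affine pieces. We call $x$ *exposed* if $\ell_i(x)\ge g_0(x)$ for some $i$.

Until Subsection 5.3, a *solution* means an $\epsilon$-approximate $(\infty,\eta)$-D-stationary point. This notion is invariant under rescaling of $x$, so only the product $GD$ matters. We use a standard indistinguishability argument (cf. [17]).

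**Lemma 5.** *Suppose that every fixed $x\in\mathbb R^n$ is exposed with probability at most $p$, and is an unexposed solution with probability at most $1/4$. If an algorithm makes $N$ queries and finds a solution with probability at least $1/2$, then $N+1\ge1/(4p)$.*

*Proof.* Fix the random bits of the algorithm and run it on $g_0$. Its queries and its output form $N+1$ points that do not depend on the $\ell_i$. If none of them is exposed, the run on $g$ is identical. The probability of success is thus at most $(N+1)p+1/4$. □

### 5.1 Small ratios $\eta/\epsilon$

The first instance is a concave minimization problem over a cube. At any fixed point, the random pieces are very unlikely to be active, but some of them are likely to be $\eta$-active.

**Proposition 4.** *If $GD\ge16(\epsilon+\eta)$, then finding a solution with probability at least $1/2$ requires*
$$N+1\ge\frac1{120}\exp\Big(\frac{n\eta}{8(\epsilon+\eta)}\Big).$$

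*Proof.* Let $t=8(\epsilon+\eta)/n$. Let $f_n$ be the indicator function of $[-t,t]^n$, and let $g_0(x)=t\sum_i\log\cosh(x_i/t)$, regarded as one smooth piece. For each $x$,
$$\nu_x(v):=2^{-n}\exp\big((\langle v,x\rangle-g_0(x))/t\big)$$
is a probability distribution on $\{-1,1\}^n$ under which $v_i$ has mean $\tanh(x_i/t)$. With independent uniform variables $\beta_v\in(0,1)$, define
$$\ell_v(x):=\langle v,x\rangle+t\log(30\cdot2^{-n}/\beta_v)-\eta,\qquad v\in\{-1,1\}^n.$$
The function $g$ is $\sqrt n$-Lipschitz and the cube has diameter $2t\sqrt n$. The product of these numbers is $16(\epsilon+\eta)$. Moreover,
$$\ell_v(x)-g_0(x)=t\log\big(30\nu_x(v)/\beta_v\big)-\eta.\tag{5.1}$$
By a union bound, any fixed $x$ is exposed with probability at most $30e^{-\eta/t}$.

Now fix $x$ in the cube, and let $S=\{v:\langle v,x\rangle<\frac78nt\}$. Under $\nu_x$, the variable $\langle v,x\rangle/(nt)$ is at least $-1$ and has mean at most $\tanh1<0.77$. Hence $0.77\ge\frac78-\frac{15}8\nu_x(S)$, which gives $\nu_x(S)\ge1/20$. By independence, except with probability at most $e^{-30\nu_x(S)}<1/4$, some $v\in S$ has $\beta_v\le30\nu_x(v)$.

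If $x$ is unexposed, (5.1) shows that this piece is $\eta$-active at $x$. At the vertex $tv$,
$$f(tv)-\ell_v(tv)=-\ell_v(x)-(nt-\langle v,x\rangle)<F(x)+\eta-\frac{nt}8=F(x)-\epsilon.$$
So $x$ is not a solution, and Lemma 5 applies. □

### 5.2 Large ratios $\eta/\epsilon$

The second instance is a funnel with a logarithmic profile. Away from the center, an $\eta$-active piece leads down the funnel. Near the center, an $\eta$-active piece leads to a narrow, distant well.

**Proposition 5.** *Let $n\ge2$, $M:=\eta/\epsilon\ge40$ and $X:=\omega(M)$. If $GD\ge\epsilon e^X$, then finding a solution with probability at least $1/2$ requires*
$$N+1\ge\tfrac14e^{(n-1)X/16}.$$

*Proof.* Set
$$\tau:=\frac\epsilon{\log(M/6)}<\epsilon,\qquad R:=3\eta e^{X/8},\qquad\beta:=\frac\eta R.$$
Let $\varphi(r)=\tau\log(1+r/\tau)$ on $[0,R]$, and extend it beyond $R$ by its tangent line. Since $X>149$, we have $1+R/\tau\le1+3Xe^{X/8}\le e^{X/4}$. Since also $2+M\le(M/6)^2$, we get $\varphi(R)\le\tau X/4\le\eta/2$. The function $\varphi$ is concave and increasing with $\varphi(0)=0$, so
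$$\varphi(r)\le\frac\eta2\Big(1+\frac rR\Big)\qquad\text{for all }r\ge0.\tag{5.2}$$

Let $f_n(x)=\|x\|$ for $\|x\|\le R$, and $f_n(x)=\infty$ otherwise. The function $g_0(x):=\|x\|-\varphi(\|x\|)$ is convex, continuously differentiable and $1$-Lipschitz. We represent it as the maximum of its tangents
$$\psi(x,y):=g_0(y)+\langle\nabla g_0(y),x-y\rangle,\qquad\|y\|\le R.$$
Add one random piece $\ell(x):=(1+\beta)\langle u,x\rangle-\eta/2$, with $u$ uniform on the unit sphere. Then $g$ is $2$-Lipschitz, the domain has diameter $2R$, and $4R=12M\epsilon e^{X/8}\le\epsilon e^X$.

The origin is never exposed. If $x\ne0$ is exposed, then (5.2) gives $(1+\beta)\langle u,x\rangle\ge(1-\beta/2)\|x\|$. The angle $\vartheta$ between $u$ and $x$ then has $\cos\vartheta\ge1-3\beta/2>0$, so $\sin^2\vartheta\le3\beta=e^{-X/8}$. A spherical cap of angular radius $\vartheta\le\pi/2$ has normalized measure at most $\sin^{n-1}\vartheta$. Hence any fixed $x$ is exposed with probability at most $e^{-(n-1)X/16}$.

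It remains to show that no unexposed feasible $x$ is a solution. Put $r=\|x\|$, so that $F(x)=\varphi(r)\ge0$.

*Case (a): $r\le\eta/6$.* Here $g(x)-\ell(x)\le3r+\eta/2\le\eta$, so $\ell$ is $\eta$-active. Also, $f(Ru)-\ell(Ru)=-\eta/2<F(x)-\epsilon$.

*Case (b): $r>\eta/6$.* Let $q:=1+\eta/(6\tau)>M/6$. Define $r'\in(0,r)$ by $\tau+r=q(\tau+r')$, and set $y=r'x/r$. Then
$$g(x)-\psi(x,y)=\varphi(r')-\varphi(r)+\varphi'(r')(r-r')\le\tau(q-1)=\eta/6,$$
so $y\in\mathcal A(x,\eta)$. Furthermore,
$$f(y)-\psi(y,y)=\varphi(r')=F(x)-\tau\log q<F(x)-\epsilon.$$

In both cases (2.1) fails, and Lemma 5 gives the result. □

### 5.3 The oracle complexity

We now combine the upper and lower bounds.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge2$, $\epsilon>0$, $\eta\ge0$ and $\alpha\in(0,\infty]$. Let $\kappa$ and $\Xi$ be given by (1.2), and suppose that $\kappa\ge64$. Then*
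$$c\,e^{cn\Xi}-1\le\mathcal N\le(nGD/\epsilon)^C\,e^{Cn\Xi}.$$
*The lower bound remains valid for the stronger oracle of this section.*

*Proof.* For the upper bound, choose $x^0$ as in Remark 2. If $\omega(\eta/\epsilon)>\log\kappa$, use Proposition 3. Otherwise $\epsilon,\eta\le GD$, and we run Algorithm 1 with $\delta=1/4$, stopping it if it exceeds $144N$ queries. By Theorem 2, Proposition 2 and Markov's inequality, it succeeds with probability at least $1/2$. Remark 2 gives the stated bound.

For the lower bound, put $\epsilon'=2\epsilon$ and $D'=\min\{D,\sqrt{\alpha\epsilon}\}$, so that $GD'=\kappa\epsilon'/2$. On a domain of diameter at most $D'$, the proximal term in (2.1) is at most $\epsilon/2$. On such instances, every $\epsilon$-approximate $(\alpha,\eta)$-D-stationary point is therefore $\epsilon'$-approximate $(\infty,\eta')$-D-stationary for each $\eta'\le\eta$.

Define $M$ by $\omega(M)=\Xi/4$. Since $\omega(t/2)\ge\omega(t)/4$ for $t\ge0$, we have $M\epsilon'\le\eta$.

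If $M\ge40$, apply Proposition 5 with $\epsilon'$ and $\eta'=M\epsilon'$. Its hypothesis holds because $e^{\Xi/4}\le\kappa^{1/4}\le\kappa/2$. We obtain
$$\mathcal N+1\ge\tfrac14e^{(n-1)\Xi/64}\ge\tfrac14e^{n\Xi/128}.$$

If $M<40$, apply Proposition 4 with $\epsilon'$ and $\eta'=M\epsilon'/40\le\epsilon'$. Its hypothesis holds because $GD'\ge32\epsilon'$. Since $\Xi\le4M\log42\le15M$, we obtain
$$\mathcal N+1\ge\tfrac1{120}e^{nM/640}\ge\tfrac1{120}e^{n\Xi/9600}.\qquad□$$

## 6 Concluding remarks

We have determined the randomized oracle complexity of the approximate D-stationarity concept of [16], up to polynomial factors and an absolute constant in the exponent. The size of the index set does not enter the answer. The exponent is governed by the ratio $\eta/\epsilon$ until it reaches that of grid search. Throughout that range, a fixed-temperature Markov chain attains the optimal order of the exponent.

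The results have limitations. The polynomial factor in Theorem 2 is large, and the output is correct with high probability but carries no certificate. In the polynomial regime $\eta$ tends to zero with $\epsilon$, so limits of outputs need not be D-stationary. Theorem 3 shows that keeping $\eta$ fixed is exponentially expensive in the worst case.

Three questions remain open. The first is the deterministic complexity, for which we do not know the threshold ratio. The second is the exact constant in the exponent. The third is whether subgradient information can bring the polynomial factor close to the cost of the ordinary proximal DCA.

## References

[1] K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim, and M. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. In *Conference on Learning Theory*, 2022.

[2] A. Beck and N. Hallak. On the convergence to stationary points of deterministic and randomized feasible descent directions methods. *SIAM J. Optim.*, 30(1):56–79, 2020.

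[3] Y. Chen, S. Chewi, A. Salim, and A. Wibisono. Improved analysis for a proximal algorithm for sampling. In *Conference on Learning Theory*, 2022.

[4] S. Chewi and A. Wibisono. Complexity of non-log-concave sampling in Fisher information. arXiv:2605.15859, 2026.

[5] Z. Feng and Y. Yuan. A perturbed DCA for computing d-stationary points of nonsmooth DC programs. arXiv:2601.02084, 2026.

[6] D. Greenstein and N. Hallak. Achieving directional-stationarity from a single random direction step. arXiv:2605.22045, 2026.

[7] D. Greenstein and N. Hallak. Randomized and oracle-based feasible directions methods for nonsmooth nonconvex constrained optimization. arXiv:2611.07691, 2026.

[8] B. Hajek. Cooling schedules for optimal annealing. *Math. Oper. Res.*, 13(2):311–329, 1988.

[9] J.-B. Hiriart-Urruty. From convex optimization to nonconvex optimization. Necessary and sufficient conditions for global optimality. In *Nonsmooth Optimization and Related Topics*, pages 219–239. Plenum, 1989.

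[10] C. Jin, L. T. Liu, R. Ge, and M. I. Jordan. On the local minima of the empirical risk. In *Advances in Neural Information Processing Systems*, 2018.

[11] G. Kornowski and O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. *J. Mach. Learn. Res.*, 23, 2022.

[12] H. A. Le Thi, V. N. Huynh, and T. Pham Dinh. Finding directional stationary points of DC programs. arXiv:2605.15838, 2026.

[13] Y. T. Lee, R. Shen, and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. In *Conference on Learning Theory*, 2021.

[14] J. Liang and Y. Chen. A proximal algorithm for sampling. *Trans. Mach. Learn. Res.*, 2023.

[15] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, and D. X. Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. In *IEEE Symposium on Foundations of Computer Science*, 2024.

[16] Z. Lu, Z. Zhou, and Z. Sun. Enhanced proximal DC algorithms with extrapolation for a class of structured nonsmooth DC minimization. *Math. Program.*, 176:369–401, 2019.

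[17] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[18] Y.-S. Niu. RA-DCA: a randomized active-set DCA for directional stationarity in max-structured DC programs. arXiv:2605.23550, 2026.

[19] J.-S. Pang, M. Razaviyayn, and A. Alvarado. Computing B-stationary points of nonsmooth DC programs. *Math. Oper. Res.*, 42(1):95–118, 2017.

[20] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[21] L. Tian and A. M.-C. So. Testing approximate stationarity concepts for piecewise affine functions. In *ACM-SIAM Symposium on Discrete Algorithms*, 2025.

[22] Y. Zhang, P. Liang, and M. Charikar. A hitting time analysis of stochastic gradient Langevin dynamics. In *Conference on Learning Theory*, 2017.
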